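\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\up}{\overline{\varphi}}
\newcommand{\lo}{\underline{\varphi}}

\begin{document}

\title{\textbf{The Projection Complexity of Trust-Region Stationarity Measures}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trust-region methods measure stationarity by minimizing a linear function over the intersection of the feasible set $\Omega\subseteq\R^n$ with a $p$-norm ball. We determine how many Euclidean projections onto $\Omega$ are needed to compute this measure with relative accuracy $\epsilon$. Up to logarithmic factors, the answer is $\min\{n,n^{1/3}\epsilon^{-2/3}\}$ for $p\in\{1,\infty\}$, and $\min\{n,(n/\epsilon)^{|p-2|/(2p+|p-2|)}\}$ for each fixed $p\in(1,\infty)$. The upper bound is attained on every closed convex set by a deterministic primal-dual level method. The lower bound holds for randomized methods, even on linear subspaces. For $p=2$ we prove a lower bound of order $\log(1/\epsilon)$ in every dimension $n\geq3$, so the dependence on $\epsilon$ of bisection along the projected gradient path is optimal.
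\end{abstract}

\section{Introduction}\label{sec:1}

\subsection{Problem and Contributions}

Let $\Omega\subseteq\R^n$ be closed and convex. Given $x\in\Omega$, a model gradient $g\in\R^n$, a radius $r>0$ and $p\in[1,\infty]$, we study the computation of
\begin{equation}\label{eq:eta}
\eta=\frac1r\max\left\{-\ip{g}{s}\,:\,x+s\in\Omega,\ \|s\|_p\leq r\right\}.
\end{equation}
This is the approximate stationarity measure of the derivative-free trust-region method TRFD \cite{trfd}, applied to a smooth problem. The case $p=2$ is classical \cite[Chapter 12]{cgt}.

Davar and Grapiglia \cite{dg} observe that \eqref{eq:eta} generally calls for an inner iterative solver. They design a variant, TRFD-S, that never evaluates $\eta$, and they accept in return an accuracy guarantee that depends on the user's estimate of a Lipschitz constant. Their generalized Cauchy step accesses $\Omega$ through Euclidean projections, and their experiments include TRFD with $p=2$ and $p=\infty$. It is therefore natural to ask what is being avoided: \textit{how many projections onto $\Omega$ does $\eta$ cost, and how does the cost depend on $p$?}

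Let $q$ be the conjugate exponent of $p$, and define
\begin{equation}\label{eq:Nstar}
\bar p=\min\{p,q\},\qquad \alpha=\left|\frac12-\frac1p\right|,\qquad
N_*=\left(\frac{(n/\epsilon)^{\alpha}}{\sqrt{\bar p-1+\epsilon}}\right)^{1/(1+\alpha)}.
\end{equation}
We show that relative accuracy $\epsilon$ costs $\min\{n,N_*\}$ projections, up to logarithmic factors and uniformly in $p$. In detail, we prove the following, where $\kappa=\|g\|_q/\eta$.
\begin{enumerate}
\item A deterministic method finds a feasible step achieving $(1-\epsilon)\eta$ with
\[
\mathcal{O}\left(\min\{n,N_*\}\,\log^2(n/\epsilon)\,\log\left(\epsilon^{-1}\log(4\kappa)\right)\right)
\]
projections (Theorem \ref{thm:upper}). The set $\Omega$ may be unbounded and may have empty interior.
\item Every randomized method needs order $\min\{n,N_*/\log n\}$ projections just to estimate $\eta$, even if $\Omega$ is a linear subspace and $\kappa\leq\sqrt n$ (Theorem \ref{thm:lower}).
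\item For $p=2$, the quantity $N_*$ is bounded, and every randomized method needs order $\log(1/\epsilon)$ projections, even if $n=3$ and $\kappa\leq3$ (Theorem \ref{thm:euclid}). This matches bisection.
\end{enumerate}
Thus the Euclidean ball is the only $p$-norm ball for which the cost is independent of the dimension.

Let us compare these bounds with earlier work. For $p=2$, problem \eqref{eq:eta} reduces to a search along the projected gradient path \cite[Theorem 12.1.4]{cgt}, and the upper bound by bisection is standard. What we add is that projecting points outside this path does not help. For general $p$, smoothing and acceleration \cite{nesterov} use about $n^{\alpha}/\epsilon$ projections. The smaller exponent $\alpha/(1+\alpha)$ is known from maximum flow and $\ell_p$ regression \cite{ckmst,ev,akps}. There the feasible set is affine, and each iteration projects in a \textit{reweighted} norm. Our results show that the same power of $n$ is attainable without reweighting, on every convex set, and that it is then optimal.

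The closest work is that of Loginov et al.\ \cite{loginov}. They use the stability of Steiner points \cite{bklls} to minimize smooth convex functions on an $\ell_1$ ball at the rate $N^{-3}$, up to logarithms, with $N$ gradients. Combined with Moreau smoothing, their theorem offers another route to our upper exponents for $p\in\{1,\infty\}$. For $1<p<2$ they treat only quadratics, which here correspond to affine sets, and direct smoothing gives a worse power of $1/\epsilon$ than \eqref{eq:Nstar}. Their lower bounds concern gradient oracles. A deterministic lower bound for projection oracles, with a nonconvex objective, appears in \cite{barrier}. We know of no earlier lower bound for \eqref{eq:eta}.

Our method is a level method \cite{lnn} that localizes a primal and a dual solution together, with a query of Douglas--Rachford form \cite{lm}. Its analysis rests on one inequality: each projection forces the primal or the dual center to move (Lemma \ref{lem:move}). We then choose centers that move little, extending the construction of \cite{bklls,loginov}. The polynomial lower bound is a reduction from testing the dimension of a random subspace, in the spirit of the matrix-vector lower bounds of \cite{swyz,bhsw}.

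\subsection{Contents}

Section \ref{sec:2} fixes the oracle model and collects two geometric lemmas. Section \ref{sec:3} presents the method and its complexity. Section \ref{sec:4} contains the two lower bounds. A probabilistic lemma is proved in Appendix \ref{sec:app}.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $P_K$ for the Euclidean projection onto $K$, and $e_i$ for the coordinate vectors. Throughout, $n\geq3$ and $\epsilon\in(0,1/2]$. The letters $c,C,C_0,C_1$ denote positive universal constants, and $c,C$ may change between lines. The constants in $\mathcal{O}(\cdot)$ are also universal; in particular, they do not depend on $p$.

\section{Assumptions and Auxiliary Results}\label{sec:2}

Set $K=\{(y-x)/r:y\in\Omega\}$ and $w=-g$. A projection onto $K$ is equivalent to a projection onto $\Omega$, and \eqref{eq:eta} becomes
\[
\eta=\eta_p(K,w):=\max\{\ip{w}{s}:s\in K,\ \|s\|_p\leq1\}.
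\]
We work under two assumptions.
\begin{mdframed}
\textbf{A1.} $K\subseteq\R^n$ is closed and convex, and $0\in K$.\\[1mm]
\textbf{A2.} A method knows $n,p,w,\epsilon$. It learns about $K$ only by requesting $P_K(y)$ at adaptively chosen points $y\in\R^n$. Its cost is the number of requests.
\end{mdframed}

\begin{definition}
An $\epsilon$-step is a point $s\in K$ with $\|s\|_p\leq1$ and $\ip{w}{s}\geq(1-\epsilon)\eta$. An $\epsilon$-estimate is a number $\hat\eta$ with $|\hat\eta-\eta|\leq\epsilon\eta$.
\end{definition}

\noindent An $\epsilon$-step yields an $\epsilon$-estimate. We prove the upper bounds for steps and the lower bounds for estimates. Our first lemma records the uniform convexity of $p$-norms.

\begin{lemma}\label{lem:uc}
Given $z,z'\in\R^n$, let $h=(z-z')/2$,
\[
A=\tfrac12\left(\|z\|_p^2+\|z'\|_p^2\right)\quad\text{and}\quad D=A-\left\|\tfrac12(z+z')\right\|_p^2.
\]
Then $\|h\|_p^2\leq A$. Moreover,\\[1mm]
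(a) if $1\leq p\leq2$, then $(p-1)\|h\|_p^2\leq D$;\\
(b) if $2\leq p\leq\infty$, then $\|h\|_p\leq2A^{1/2-1/p}D^{1/p}$, with the convention $0^0=1$.
\end{lemma}
\begin{proof}
The first claim follows from the triangle inequality, and it gives (b) for $p=\infty$. Part (a) is the $2$-uniform convexity inequality in \cite{bcl}. For $2\leq p<\infty$, sum the inequalities
$|(z_i+z_i')/2|^p+|h_i|^p\leq((z_i^2+z_i'^2)/2)^{p/2}$
and use the triangle inequality in $\ell_{p/2}$. This gives
\[
\|h\|_p^p\leq A^{p/2}-(A-D)^{p/2}\leq\tfrac p2A^{p/2-1}D,
\]
and (b) follows.
\end{proof}

\noindent The next lemma selects points in nested convex sets so that the resulting path is short. For $p=1$, part (a) is essentially \cite[Lemma 3.1]{loginov}, whose Gaussian argument we reuse.

\begin{lemma}\label{lem:center}
Fix $\bar z\in\R^n$, $R>0$ and an integer $N\geq1$. In each case below, there is a rule that assigns a point $z(S)\in S$ to every nonempty compact convex subset $S$ of the given ball, such that for all such sets $S_0\supseteq\dots\supseteq S_N$,
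\[
\sum_{k=1}^N\|z(S_k)-z(S_{k-1})\|\leq\Pi.
\]
(a) For the ball $\|z-\bar z\|_p\leq R$ with $1\leq p\leq2$, one can take $\Pi=C_0RN^{1-1/p}\log(nN)$.\\
(b) For the ball $\|z-\bar z\|\leq R$, one can take $\Pi=R\sqrt N$.
\end{lemma}
\begin{proof}
We may assume that $\bar z=0$ and $R=1$. For (b), let $z(S)=P_S(0)$. Then
$\|z(S_k)-z(S_{k-1})\|^2\leq\|z(S_k)\|^2-\|z(S_{k-1})\|^2$,
and we conclude by summation and the Cauchy--Schwarz inequality.

For (a), let $\rho=N^{1-1/p}$. Given $\|z\|_p\leq1$, write $z=a+b$, where $a$ keeps the entries of modulus larger than $N^{-1/p}$. Then $\|a\|_1\leq\rho$ and $\|b\|^2\leq N^{1-2/p}=\rho^2/N$. Hence the compact convex set
\[
\widetilde S=\{(a,b):a+b\in S,\ \|a\|_1\leq\rho,\ \|b\|^2\leq\rho^2/N\}
\]
is nonempty. Define
\[
V_S(\xi)=\max_{(a,b)\in\widetilde S}\left\{\ip{\xi}{a}-\frac N\rho\|b\|^2\right\}.
\]
This function is convex and Lipschitz. Wherever it is differentiable, the maximizer $(a_S(\xi),b_S(\xi))$ is unique and $a_S(\xi)=\nabla V_S(\xi)$. With $\xi$ standard Gaussian, we set $z(S)=\E[a_S(\xi)+b_S(\xi)]\in S$.

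Write $a_k,b_k,V_k$ for the objects associated with $S_k$. The differences $D_k=V_{k-1}-V_k$ are nonnegative, and
\[
\sum_{k=1}^ND_k(\xi)\leq\rho M(\xi),\quad\text{where}\quad M(\xi)=2\|\xi\|_\infty+1.
\]
Gaussian integration by parts gives $\E a_{k-1}-\E a_k=\E[\xi D_k]$. Therefore, for suitable fixed unit vectors $v_k$,
\[
\sum_{k=1}^N\|\E a_{k-1}-\E a_k\|=\E\sum_{k=1}^N\ip{v_k}{\xi}D_k\leq\rho\,\E\left[M\max_k|\ip{v_k}{\xi}|\right]\leq C\rho\log(nN).
\]
The last step uses the Cauchy--Schwarz inequality and the fact that the largest modulus of $m$ standard Gaussian variables has second moment $\mathcal{O}(\log(2m))$.

Finally, $(a_k,b_k)$ is feasible for the problem defining $V_{k-1}$. The optimality condition of that problem gives $(N/\rho)\|b_k-b_{k-1}\|^2\leq D_k$. Thus $\sum_k\|b_k-b_{k-1}\|\leq\rho\sqrt M$. Taking expectations completes the proof.
\end{proof}

\section{Primal-Dual Level Method for the Stationarity Measure}\label{sec:3}

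We first solve the penalized problem
\begin{equation}\label{eq:pen}
\varphi^*=\max_{z\in K}\varphi(z),\qquad\varphi(z)=\ip{w}{z}-\tfrac12\|z\|_p^2.
\end{equation}
Suppose that the projections $s_i=P_K(y_i)$ have been computed. They determine inner and outer approximations $I\subseteq K\subseteq O$, namely
\[
I=\operatorname{conv}\{0,s_1,s_2,\dots\},\qquad O=\{z:\ip{y_i-s_i}{z-s_i}\leq0\ \text{ for all }i\}.
\]
Let $\lo=\max_I\varphi$ and $\up=\max_O\varphi$, so that $0\leq\lo\leq\varphi^*\leq\up$. By the minimax theorem,
\[
\lo=\min_{u\in\R^n}\chi(u),\qquad\text{where}\quad\chi(u)=\tfrac12\|u\|_q^2+\max_{s\in I}\ip{w-u}{s}.
\]
In Algorithm 1, the objects $I,O,\chi,\lo,\up$ are updated after every projection.

\vspace{3mm}
\noindent\textbf{Algorithm 1:} Primal-dual level method for \eqref{eq:pen}\\[2mm]
\textbf{Step 0.} Compute $s_1=P_K(w)$.\\[2mm]
\textbf{Step 1.} If $\up-\lo\leq\epsilon\up$, return a maximizer of $\varphi$ on $I$. Otherwise, start a new \textit{phase}: choose $t>0$ and fix
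\[
\delta=\up-\lo,\qquad\theta_+=\up-\delta/3,\qquad\theta_-=\lo+\delta/3.
\]
\textbf{Step 2.} Select $z\in S$ and $u\in U$, where
\[
S=\{z\in O:\varphi(z)\geq\theta_+\},\qquad U=\{u\in\R^n:\chi(u)\leq\theta_-\},
\]
and compute $P_K(z+t(w-u))$.\\[2mm]
\textbf{Step 3.} If $\up-\lo\leq5\delta/6$, go to Step 1. Otherwise, go to Step 2.
\vspace{3mm}

The choices of $t,z,u$ are given in subsection \ref{sec:pen}. During a phase, $S$ and $U$ are compact convex sets that can only shrink. As long as the phase continues,
\begin{equation}\label{eq:alive}
\up>\theta_++\delta/6\quad\text{and}\quad\lo<\theta_--\delta/6,
\end{equation}
so both sets are nonempty. The returned point $s$ lies in $K$ and satisfies $\varphi(s)\geq(1-\epsilon)\varphi^*$.

We begin by counting the phases.

\begin{lemma}\label{lem:phases}
Suppose that A1 holds, and let $\varphi_2=\ip{w}{s_1}-\frac12\|s_1\|^2$. After Step 0 we always have
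\begin{equation}\label{eq:range}
\varphi_2/n\leq\lo\leq\up\leq n\varphi_2.
\end{equation}
Algorithm 1 has $\mathcal{O}(\log(n/\epsilon))$ phases, and it has none if $p=2$.
\end{lemma}
\begin{proof}
The point $s_1$ maximizes $\ip{w}{z}-\frac12\|z\|^2$ on each of $I$, $K$ and $O$. This settles the case $p=2$. In general, $\|z\|^2/n\leq\|z\|_p^2\leq n\|z\|^2$. Hence $\lo\geq\varphi(s_1/n)\geq\varphi_2/n$. For $z\in O$ we have $z/n\in O$, and so
\[
\varphi(z)\leq n\left(\ip{w}{z/n}-\tfrac12\|z/n\|^2\right)\leq n\varphi_2.
\]
This proves \eqref{eq:range}. Each phase multiplies $\up-\lo$ by at most $5/6$, and the algorithm stops once this gap is at most $\epsilon\varphi_2/n$.
\end{proof}

\noindent The following lemma is the key step. It shows that a projection removes every primal-dual pair close to the selected one.

\begin{lemma}\label{lem:move}
Suppose that A1 holds. Let $z,u$ be selected in Step 2, and let $S',U'$ be the sets $S,U$ after the projection. Then
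\begin{equation}\label{eq:move}
\|z'-z\|+t\|u'-u\|\geq2\sqrt{t\delta/3}\qquad\text{for all }z'\in S',\ u'\in U'.
\end{equation}
\end{lemma}
\begin{proof}
Let $y=z+t(w-u)$, $s=P_K(y)$ and $h=z'-s$. Since $\ip{u'}{z'}\leq\frac12\|u'\|_q^2+\frac12\|z'\|_p^2$ and $s$ now belongs to $I$,
\[
\ip{w-u'}{h}\geq\varphi(z')-\left(\tfrac12\|u'\|_q^2+\ip{w-u'}{s}\right)\geq\theta_+-\theta_-=\delta/3.
\]
Let $d=z-z'+t(u'-u)$, so that $y-s=h+t(w-u')+d$. As $z'$ satisfies the new constraint of $O$,
\[
0\geq\ip{y-s}{h}\geq\|h\|^2+t\delta/3-\|d\|\|h\|\geq t\delta/3-\|d\|^2/4.
\]
Thus $\|d\|\geq2\sqrt{t\delta/3}$, which implies \eqref{eq:move}.
\end{proof}

\noindent Next, we bound the size of the two sets.

\begin{lemma}\label{lem:diam}
Suppose that A1 holds. At the start of a phase,
\begin{equation}\label{eq:size}
\|z\|_p^2\leq8\up\ \text{ for }z\in S,\qquad\|u\|_q^2\leq8\up\ \text{ for }u\in U.
\end{equation}
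If $p\leq2$, then $S$ has diameter at most $R$ in the $\bar p$-norm and $U$ has Euclidean diameter at most $R'$, where
\[
R=6\sqrt{\frac{\delta}{\bar p-1+\epsilon}},\qquad R'=12\,(n/\epsilon)^\alpha\sqrt\delta.
\]
If $p>2$, the same holds with $S$ and $U$ exchanged.
\end{lemma}
\begin{proof}
For $z\in S$ we have $z/2\in O$ and $\varphi(z)\geq0$. Hence $\up\geq\varphi(z/2)=\frac12\varphi(z)+\frac18\|z\|_p^2\geq\frac18\|z\|_p^2$. For $u\in U$ we have $\frac12\|u\|_q^2\leq\chi(u)\leq\up$, because $0\in I$. This proves \eqref{eq:size}.

Apply Lemma \ref{lem:uc} to two points of $S$ with the $p$-norm, or to two points of $U$ with the $q$-norm. The stopping test failed, so $A\leq8\up<8\delta/\epsilon$. At the midpoint we have $\varphi\leq\up$ in the first case and $\chi\geq\lo$ in the second. In both cases this gives $D/2\leq\delta/3$, and so $D\leq\delta$.

For the set whose exponent is $\bar p$, it follows that
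\[
(\bar p-1+\epsilon)\|h\|_{\bar p}^2\leq D+\epsilon A\leq9\delta.
\]
The exponent $\bar q$ of the other set satisfies $1/\bar q=1/2-\alpha$, and therefore
\[
\|h\|\leq n^\alpha\|h\|_{\bar q}\leq2n^\alpha(8\delta/\epsilon)^\alpha\delta^{1/2-\alpha}\leq6(n/\epsilon)^\alpha\sqrt\delta.\qedhere
\]
\end{proof}

\subsection{Worst-Case Complexity Bound for the Penalized Problem}\label{sec:pen}

We now specify the choices in Algorithm 1.

\vspace{2mm}
\noindent\textbf{Rule I} (used if $N_*\leq n$). Let $N=\lceil C_1N_*\log(n/\epsilon)\rceil$, with $C_1$ large. At the start of the phase, enclose each of $S,U$ in the ball provided by Lemma \ref{lem:diam}, centered at one of its points. Select points by Lemma \ref{lem:center}(a) in the $\bar p$-norm ball of radius $R$, and by Lemma \ref{lem:center}(b) in the Euclidean ball of radius $R'$. Let $\Pi_S,\Pi_U$ be the resulting path bounds, and set $t=\Pi_S/\Pi_U$.

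\vspace{2mm}
\noindent\textbf{Rule II} (used if $N_*>n$). Set $t=25n/\epsilon$. Select any $z\in S$, and let $u$ be the centroid of $U$.

\begin{theorem}\label{thm:pen}
Suppose that A1 and A2 hold. Then Algorithm 1 uses $\mathcal{O}(\min\{n,N_*\}\log^2(n/\epsilon))$ projections.
\end{theorem}
\begin{proof}
Note that $N_*\geq1/2$. By Lemma \ref{lem:phases}, it suffices to show that a phase uses $\mathcal{O}(\min\{n,N_*\}\log(n/\epsilon))$ projections.

\vspace{2mm}
\noindent\textbf{Case I}: $N_*\leq n$. Suppose that the phase has not ended after $N$ projections. Summing \eqref{eq:move} over consecutive selections gives
\[
2N\sqrt{t\delta/3}\leq\Pi_S+t\Pi_U=2\Pi_S.
\]
Since $RR'=72\,\delta N_*^{1+\alpha}$ and $3/2-1/\bar p=1-\alpha$, we obtain
\[
N^2\leq\frac{3\Pi_S\Pi_U}{\delta}=216\,C_0\,N_*^{1+\alpha}N^{1-\alpha}\log(nN).
\]
Thus $N\leq CN_*\log(nN)$. As $N_*\leq n$, this is false for a sufficiently large universal $C_1$. So the phase uses at most $N$ projections.

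\vspace{2mm}
\noindent\textbf{Case II}: $N_*>n$. By \eqref{eq:size}, the Euclidean diameter of $S$ is at most $2\sqrt{8n\delta/\epsilon}<2\sqrt{t\delta/3}$. If the phase continues, \eqref{eq:move} therefore shows that $U'$ does not contain the centroid of $U$. By Gr\"unbaum's theorem \cite{grunbaum}, a convex subset that misses the centroid has at most a fraction $1-1/e$ of the volume.

It remains to bound the volume of $U$ from both sides. By \eqref{eq:range} and \eqref{eq:size}, the points of $S$ and $U$ have Euclidean norm at most $3n\sqrt{\varphi_2}$ in every phase. The point $\tilde s=P_K(tw)$ satisfies $\|\tilde s\|^2\leq t\ip{w}{\tilde s}$ and $\tilde s/t\in K$. Hence
\[
\varphi_2\geq\ip{w}{\tilde s/t}-\tfrac12\|\tilde s/t\|^2\geq\|\tilde s\|^2/(2t^2).
\]
Since $P_K$ is nonexpansive, all computed projections satisfy $\|s_i\|\leq8nt\sqrt{\varphi_2}$. So $\chi$ is $Cnt\sqrt{\varphi_2}$-Lipschitz on the Euclidean ball of radius $4n\sqrt{\varphi_2}$. Also, $\delta>\epsilon\varphi_2/n$. By \eqref{eq:alive}, while the phase continues, $U$ contains a ball of radius $c\epsilon\sqrt{\varphi_2}/(n^2t)$ around a minimizer of $\chi$.

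The ratio of the outer radius of $U$ to this inner radius is polynomial in $n/\epsilon$. The phase thus ends after $\mathcal{O}(n\log(n/\epsilon))$ projections.
\end{proof}

\subsection{Worst-Case Complexity Bound for the Stationarity Measure}

To enforce $\|s\|_p\leq1$, we search for its multiplier. For $\lambda>0$, let $s_\lambda$ be the output of Algorithm 1 with $(w,\epsilon)$ replaced by $(w/\lambda,\epsilon/2)$.

\vspace{3mm}
\noindent\textbf{Algorithm 2:} Computation of an $\epsilon$-step\\[2mm]
\textbf{Step 0.} If $P_K(w)=0$, return $0$.\\[2mm]
\textbf{Step 1.} For $j=0,1,\dots$, let $\lambda_j=2^{2-2^j}\|w\|_q$ and compute $s_{\lambda_j}$. If $\|s_{\lambda_j}\|_p>1$, set $(\lambda_-,\lambda_+)=(\lambda_j,\lambda_{j-1})$ and go to Step 2. Otherwise, if $\lambda_j\leq\epsilon\ip{w}{s_{\lambda_j}}$, return $s_{\lambda_j}$.\\[2mm]
\textbf{Step 2.} While $\lambda_-<(1-\epsilon/2)\lambda_+$, let $\lambda=\sqrt{\lambda_-\lambda_+}$. Replace $\lambda_-$ by $\lambda$ if $\|s_\lambda\|_p>1$, and replace $\lambda_+$ by $\lambda$ otherwise.\\[2mm]
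\textbf{Step 3.} With $s_\pm=s_{\lambda_\pm}$, choose $\mu\in[0,1]$ such that $\mu\|s_-\|_p^2+(1-\mu)\|s_+\|_p^2=1$. Return $\mu s_-+(1-\mu)s_+$.

\begin{theorem}\label{thm:upper}
Suppose that A1 and A2 hold. Then Algorithm 2 returns an $\epsilon$-step. If $\eta=0$, it uses one projection. Otherwise, with $\kappa=\|w\|_q/\eta$, it uses
\[
\mathcal{O}\left(\min\{n,N_*\}\,\log^2(n/\epsilon)\,\log\left(\epsilon^{-1}\log(4\kappa)\right)\right)
\]
projections, and only $\mathcal{O}(\log(\epsilon^{-1}\log(4\kappa)))$ if $p=2$.
\end{theorem}
\begin{proof}
The conditions $\eta=0$ and $P_K(w)=0$ both mean that $\ip{w}{s}\leq0$ on $K$. So assume that $\eta>0$, and let
\[
\mathcal L(s,\lambda)=\ip{w}{s}+\tfrac\lambda2\left(1-\|s\|_p^2\right).
\]
Since $\max_K\mathcal L(\cdot,\lambda)\geq\eta$, the guarantee of Algorithm 1 gives
\begin{equation}\label{eq:lag}
\ip{w}{s_\lambda}\geq\tfrac\lambda2\|s_\lambda\|_p^2\qquad\text{and}\qquad\mathcal L(s_\lambda,\lambda)\geq(1-\epsilon/2)\eta.
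\end{equation}
The first inequality shows that $\|s_{\lambda_0}\|_p\leq1$, so Step 1 is well defined.

If Step 1 returns a point, then $\lambda_j\leq\epsilon\eta$, and \eqref{eq:lag} yields $\ip{w}{s_{\lambda_j}}\geq(1-\epsilon)\eta$. If Step 3 returns a point $s$, then $s\in K$ and $\|s\|_p\leq1$ by convexity. Both terms of $\mathcal L(s_+,\lambda_+)$ are nonnegative, so $\mathcal L(s_+,\lambda_-)\geq(1-\epsilon/2)\mathcal L(s_+,\lambda_+)$. Consequently,
\[
\ip{w}{s}=\mu\mathcal L(s_-,\lambda_-)+(1-\mu)\mathcal L(s_+,\lambda_-)\geq(1-\epsilon/2)^2\eta\geq(1-\epsilon)\eta.
\]

Let us count the calls to Algorithm 1. If $\lambda_j\leq\epsilon\eta/2$, then \eqref{eq:lag} gives $\ip{w}{s_{\lambda_j}}\geq\eta/2$, and Step 1 ends. Its last index thus satisfies $2^j\leq2\log_2(8\kappa/\epsilon)$. Step 2 starts with $\log_2(\lambda_+/\lambda_-)=2^{j-1}$ and halves this quantity at every call. In total there are $\mathcal{O}(j+\log(1/\epsilon))=\mathcal{O}(\log(\epsilon^{-1}\log(4\kappa)))$ calls. Halving $\epsilon$ at most doubles $N_*$, so Theorem \ref{thm:pen} and Lemma \ref{lem:phases} give the stated bounds.
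\end{proof}

\section{Lower Complexity Bounds}\label{sec:4}

In this section, a method \textit{solves} a class of instances with $Q$ projections if, on each instance, it makes at most $Q$ requests and returns an $\epsilon$-estimate with probability at least $2/3$.

\subsection{Lower Bound for General Norms}

We shall use the following fact, which is proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:haar}
Let $N\geq8$, and let $E$ be a uniformly distributed subspace of $\R^{2N}$ of dimension $N+1$ or $N-2$. For any randomized method that requests at most $N/1800$ projections onto $E$, the output distributions in the two cases are at total variation distance at most $1/10$.
\end{lemma}

\noindent Almost surely, the larger subspace meets $\R^N\times\{0\}$ in a line, while the smaller one meets it only at the origin. We embed $E$ in $\R^n$ so that the $p$-norm detects this difference.

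\begin{theorem}\label{thm:lower}
Suppose that A2 holds, and let $p\in[1,\infty]$. If a method solves with $Q$ projections the instances in which $K$ is a linear subspace and $0\neq w\in K$, then
\[
Q\geq c\min\{n,N_*/\log n\}-1.
\]
All these instances have $\kappa\leq\sqrt n$.
\end{theorem}
\begin{proof}
The last claim holds because $\eta\geq\|w\|^2/\|w\|_p$ and $\|w\|_p\|w\|_q\leq\sqrt n\|w\|^2$.

Assume first that $p\leq2$. Let $\Lambda=C\sqrt{\log n}$, with $C$ large, and set
\[
N=\left\lfloor\min\left\{\frac n4,\frac{N_*}{72\Lambda^2}\right\}\right\rfloor,\quad
\ell=\left\lfloor\frac n{2N}\right\rfloor,\quad
\rho=\frac12\sqrt{\frac{\epsilon}{p-1+\epsilon}},\quad
\beta=\frac{12\Lambda\epsilon}{\rho}.
\]
We may assume that $N\geq8$, as otherwise the bound is trivial for small $c$. For $a,b\in\R^N$, define
\[
J(a,b)=\Big(a,\,-a,\,\underbrace{\sqrt{2/\ell}\;b,\dots,\sqrt{2/\ell}\;b}_{\ell\text{ copies}},\,0\Big)\in\R^n.
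\]
Let $v\in\R^n$ have ones in its first $2N$ entries and zeros elsewhere. With $E$ as in Lemma \ref{lem:haar}, take $K=\R v\oplus J(E)$. The map $J/\sqrt2$ is an isometry whose range is orthogonal to $v$. Hence a projection onto $K$ can be computed from one projection onto $E$.

Take $w=v/(2N)+\frac\beta2(e_1-e_{N+1})$ and $\gamma=(\ell/2)^\alpha$. For $s=\tau v+J(a,b)$ we have $\ip{w}{s}=\tau+\beta a_1$ and
\begin{equation}\label{eq:norm}
\frac{\|s\|_p^p}{2N}=\frac1N\sum_{i=1}^N\frac{|\tau+a_i|^p+|\tau-a_i|^p}{2}+\theta^p,\qquad\text{where }\theta=\gamma N^{-1/p}\|b\|_p.
\end{equation}
Let $V=(2N)^{1/p}\eta_p(K,w)$. This is the maximum of $\tau+\beta a_1$ over the points of $K$ for which \eqref{eq:norm} is at most $1$. We may write $E=\{(a,b):G_1a+G_2b=0\}$, where $G_1,G_2$ are independent standard Gaussian matrices with $2N-\dim E$ rows.

\vspace{2mm}
\noindent\textbf{Case I}: $\dim E=N+1$. The kernel of $G_1$ is a uniformly distributed line. With probability at least $19/20$, it contains a vector $a$ with $\|a\|_\infty=\rho$ and $a_1\geq\rho/\Lambda$. Take this $a$, together with $b=0$ and $\tau=1$. By Taylor's formula,
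\[
\tfrac12\left((1+x)^p+(1-x)^p\right)\leq1+2(p-1)x^2\qquad\text{for }|x|\leq1/2.
\]
So \eqref{eq:norm} is at most $1+\epsilon$, and
\begin{equation}\label{eq:yes}
V\geq\frac{1+12\epsilon}{1+\epsilon}.
\end{equation}

\noindent\textbf{Case II}: $\dim E=N-2$. Let $y=G_1(G_1^TG_1)^{-1}e_1$, so that $G_1^Ty=e_1$. The number $\|y\|^{-2}$ is the squared distance from the first column of $G_1$ to the span of the others. It is therefore chi-squared with three degrees of freedom. Given $G_1$, the vector $G_2^Ty/\|y\|$ is standard Gaussian. Hence $\|G_2^Ty\|_\infty\leq\Lambda$ with probability at least $19/20$. On this event, every $(a,b)\in E$ satisfies
\[
a_1=\ip{y}{G_1a}=-\ip{G_2^Ty}{b}\leq\Lambda\|b\|_1\leq\Lambda N\theta/\gamma.
\]
By convexity, \eqref{eq:norm} is at least $|\tau|^p+\theta^p$. H\"older's inequality in $\R^2$ then gives $V\leq\|(1,X)\|_q$, where $X=\beta\Lambda N/\gamma$. Since $\gamma\geq\frac13(n/N)^\alpha$ and $1/2-\alpha=1/q$,
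\[
X\leq72\Lambda^2(N/N_*)^{1+\alpha}\epsilon^{1/q}\leq\epsilon^{1/q}.
\]
It follows, also when $q=\infty$, that
\begin{equation}\label{eq:no}
V\leq1+\epsilon.
\end{equation}

For $\epsilon\leq1/2$, the ratio of the bounds \eqref{eq:yes} and \eqref{eq:no} exceeds $(1+\epsilon)/(1-\epsilon)$. So an $\epsilon$-estimate tells them apart. Compute $w'=P_K(w)$, which is nonzero and satisfies $\eta_p(K,w')=\eta_p(K,w)$, and run the method on $(K,w')$. This uses $Q+1$ projections and, in each case, identifies $\dim E$ with probability at least $\frac{19}{20}\cdot\frac23>0.6$. By Lemma \ref{lem:haar}, $Q+1>N/1800$, as required.

Now let $p>2$. Construct $(K,w')$ as above for the exponent $q<2$, which has the same $N_*$, and set $K'=K^\perp\oplus\R w'$. A projection onto $K'$ needs one projection onto $K$. By duality, $\eta_q(K,w')=\min_{k\in K^\perp}\|w'+k\|_p$, and therefore
\[
\eta_p(K',w')=\max\left\{\tau\|w'\|^2:k\in K^\perp,\ \|\tau w'+k\|_p\leq1\right\}=\frac{\|w'\|^2}{\eta_q(K,w')}.
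\]
An $\epsilon$-estimate for $(K',w')$ thus locates $\eta_q(K,w')$ in an interval whose endpoints have ratio $(1+\epsilon)/(1-\epsilon)$. We conclude as before.
\end{proof}

\begin{remark}
Asking for only a fixed fraction of the optimal decrease does not change the power of $n$. Given $\Gamma\geq1$, take $\epsilon=1/2$ in the proof, multiply $\beta$ by $\Gamma$ and divide $N$ by $\Gamma$. The two cases then give $V>4\Gamma$ and $V\leq3/2$. Hence estimating $\eta$ within a factor $\Gamma$ needs order $n^{\alpha/(1+\alpha)}/(\Gamma\log n)$ projections.
\end{remark}

\begin{remark}
If $K=\ker A^T$, then $\eta=\min_y\|Ay-w\|_q$, and a projection is an ordinary least-squares solve with the matrix $A$. Theorems \ref{thm:upper} and \ref{thm:lower} therefore also give the cost of estimating the optimal value of $\ell_q$ regression with a single black-box least-squares solver. This cost is polynomial in $1/\epsilon$ until it reaches $n$. With reweighted solves it is polylogarithmic in $1/\epsilon$ for $1<q<\infty$ \cite{akps}.
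\end{remark}

\subsection{Lower Bound for the Euclidean Norm}

For $p=2$, subspaces are solved by one projection, so a different construction is needed. We hide a string of signs in nested pieces of the boundary of $K$. At each scale the two possible pieces have skew normal lines, and so no request can reach both.

\begin{theorem}\label{thm:euclid}
Suppose that A2 holds, and let $p=2$. If a method solves with $Q$ projections the instances satisfying A1 and $\kappa\leq3$, then $Q\geq c\log(1/\epsilon)-1$.
\end{theorem}
\begin{proof}
It suffices to treat $n=3$, since we can append zero coordinates. Let $w=e_3$, let $\lambda>0$ be a small universal constant, and let $m$ be the largest integer with $\lambda^{4m}\geq2\epsilon$. We may assume that $m\geq1$.

\vspace{2mm}
\noindent\textbf{The sets.} For $\omega\in\{-1,1\}^m$ and $0\leq k\leq m$, define
\[
\theta_k=\sum_{j=1}^k\omega_j\lambda^{2j},\qquad h_k=\frac12+\sum_{j=1}^k\omega_j\lambda^{4j},
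\]
\[
s_k=\left(\sqrt{1-h_k^2}\cos\theta_k,\ \sqrt{1-h_k^2}\sin\theta_k,\ h_k\right),\qquad\nu_k=(4+\theta_k)e_3-s_k,
\]
and $F_k(x)=\frac12\|x-s_k\|^2+\ip{\nu_k}{x-s_k}$. Let $B_k$ be the closed ball with center $s_k$ and radius $r_k=\lambda^{2k+1}$. Fix a smooth function $\zeta$ that equals $1$ for $\|x\|\leq1/2$ and $0$ for $\|x\|\geq1$. Set
\[
F_\omega(x)=F_0(x)+\sum_{k=0}^{m-1}\zeta\left(\frac{x-s_k}{r_k}\right)\left(F_{k+1}(x)-F_k(x)\right),\qquad K_\omega=\{x:F_\omega(x)\leq0\}.
\]

We have $\|s_{k+1}-s_k\|+\|\nu_{k+1}-\nu_k\|\leq C\lambda r_k$. For small $\lambda$, the ball $B_{k+1}$ thus lies in the open ball with center $s_k$ and radius $r_k/2$. The function $F_{k+1}-F_k$ is affine, and its gradient has norm at most $C\lambda r_k$. Since $s_k$ and $s_{k+1}$ are unit vectors, its value at $s_k$ is
\[
\|s_{k+1}-s_k\|^2+(4+\theta_{k+1})(h_k-h_{k+1})=\mathcal{O}(\lambda^2r_k^2).
\]
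So the Hessian of the $k$-th summand has norm at most $C\lambda$, and it is supported in the shell $r_k/2\leq\|x-s_k\|\leq r_k$. These shells are disjoint. Hence the eigenvalues of $\nabla^2F_\omega$ lie in $[1/2,2]$ for small $\lambda$. As $F_\omega(0)=-1/2$, the set $K_\omega$ satisfies A1.

On $B_m$ we have $F_\omega=F_m$, so $F_\omega(s_m)=0$ and $\nabla F_\omega(s_m)=\nu_m$. If $x\in K_\omega$ and $\|x\|\leq1$, then $\ip{\nu_m}{x-s_m}\leq0$ and $\ip{s_m}{x-s_m}\leq0$. Adding these inequalities gives $x_3\leq h_m$. Therefore $\eta=h_m$ and $\kappa\leq3$. Different strings give values of $h_m$ at distance at least $\lambda^{4m}\geq2\epsilon$. Since $\eta<1$, an $\epsilon$-estimate determines $\omega$.

\vspace{2mm}
\noindent\textbf{The information in one projection.} Suppose that $x=P_{K_\omega}(y)$ belongs to $B_k$. Then $y=x+t\nabla F_\omega(x)$ for some $t\geq0$. Moreover,
$\|\nabla F_\omega(x)-\nu_k\|\leq2\|x-s_m\|+\|\nu_m-\nu_k\|\leq5r_k$.
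Hence
\begin{equation}\label{eq:tube}
\|y-s_k-t\nu_k\|\leq5\lambda^{2k+1}(1+t)\qquad\text{for some }t\geq0.
\end{equation}
Fix $k\geq1$ and $\omega_1,\dots,\omega_{k-1}$, and let $s^\pm,\nu^\pm$ be the values of $s_k,\nu_k$ for $\omega_k=\pm1$. As $\lambda\to0$, uniformly in $k$ and in the fixed signs,
\[
\frac{s^+-s^-}{2\lambda^{2k}}\to\frac{\sqrt3}{2}e_2,\qquad
\frac{\nu^+-\nu^-}{2\lambda^{2k}}\to e_3-\frac{\sqrt3}{2}e_2,\qquad
\nu^-\to\frac72e_3-\frac{\sqrt3}{2}e_1.
\]
The three limits form a basis. So, for small $\lambda$ and all $t,t'\geq0$,
\[
\|s^++t\nu^+-s^--t'\nu^-\|\geq c\left(2\lambda^{2k}(1+t)+|t-t'|\right)\geq c\lambda^{2k}(2+t+t').
\]
Once $5\lambda<c$, a given $y$ satisfies \eqref{eq:tube} for at most one value of $\omega_k$.

Define a string $\hat\omega(y)$ recursively. Given its first $k-1$ signs, its $k$-th sign is the one that satisfies \eqref{eq:tube}, or $+1$ if neither does. If $\omega$ first differs from $\hat\omega(y)$ at position $k$, then $P_{K_\omega}(y)\notin B_k$. All strings that share their first $k$ signs with $\omega$ give the same set outside $B_k$. A local minimizer of the distance to $y$ on a convex set is global, so all these strings give the same projection of $y$.

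\vspace{2mm}
\noindent\textbf{Counting.} Let $\omega$ be uniformly distributed. A request $y$ can be answered by revealing the signs of $\omega$ up to the first disagreement with $\hat\omega(y)$, or all of them if there is none. Each request then reveals at most two new signs in expectation, and the unrevealed signs stay uniform. If $Q\leq m/20$, the whole string is revealed with probability at most $1/10$. The method then identifies $\omega$ with probability at most $1/10+1/2<2/3$. Hence $Q>m/20$, which proves the theorem.
\end{proof}

Table \ref{tab:1} collects the consequences of Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:euclid}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Fixed value of $p$} & \textbf{Worst-case number of projections} & \textbf{Tight up to}\\ \hline
$p=2$ & $\log(1/\epsilon)$ & a constant, if $\kappa\leq3$\\ \hline
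$1<p<2$ & $\min\{n,(n/\epsilon)^{(2-p)/(2+p)}\}$ & logarithmic factors\\ \hline
$2<p<\infty$ & $\min\{n,(n/\epsilon)^{(p-2)/(3p-2)}\}$ & logarithmic factors\\ \hline
$p\in\{1,\infty\}$ & $\min\{n,n^{1/3}\epsilon^{-2/3}\}$ & logarithmic factors\\ \hline
\end{tabular}
\caption{Cost of computing $\eta$ with relative accuracy $\epsilon$}
\label{tab:1}
\end{table}

\section{Conclusion}\label{sec:5}

We determined, up to logarithmic factors, the number of projections needed to compute the trust-region stationarity measure for every $p$-norm, dimension $n\geq3$ and accuracy. For the Euclidean measure that TRFD-S avoids, no fixed number of projections gives the exact value, but each additional digit costs only a constant number of them. For every other $p$, even a fixed fraction of the optimal linear decrease costs a power of the dimension.

These results count projections only. Algorithm 1 solves convex problems over the stored information and evaluates Gaussian averages or centroids, and we make no claim about its running time. It remains open whether the logarithmic gaps for $p\neq2$ can be closed, and whether the doubly logarithmic dependence on $\kappa$ is necessary.

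\appendix

\section{Testing the Dimension of a Random Subspace}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:haar}]
The argument uses rotation invariance as in \cite{swyz,bhsw}. We condition on the internal randomness of the method.

Suppose that $i$ requests have been made. Their projections span a subspace $E_i\subseteq E$, and their residuals span a subspace $E_i'\subseteq E^\perp$. The map $P_E$ is known on $E_i\oplus E_i'$. We may therefore assume that the next request is a unit vector $y$ in $W_i=(E_i\oplus E_i')^\perp$. By induction, $\dim E_i=\dim E_i'=i$ almost surely.

An orthogonal map that fixes $E_i\oplus E_i'$ pointwise preserves both the law of $E$ and all previous answers. Hence, given these answers, $E\cap W_i$ is a uniformly distributed subspace of $W_i$ of dimension $\dim E-i$. It follows that
\[
P_E(y)=\xi y+\sqrt{\xi(1-\xi)}\,v,
\]
where $v$ is uniform on the unit sphere of $W_i\cap y^\perp$, and $\xi$ is independent of $v$ with law
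\[
\operatorname{Beta}\left(\frac{\dim E-i}{2},\frac{2N-\dim E-i}{2}\right).
\]

Only the law of $\xi$ depends on the case. Its parameters are $(a,b)$ if $\dim E=N+1$, and $(a-\frac32,b+\frac32)$ if $\dim E=N-2$, where $a=(N+1-i)/2$ and $b=(N-1-i)/2$. All four numbers are at least $N/4\geq2$. Let $\psi$ be the digamma function, which satisfies $\psi'(x)\leq2/x$ for $x\geq1$. The sum of the two Kullback--Leibler divergences between these Beta laws is
\[
\tfrac32\left(\psi(a)-\psi(a-\tfrac32)+\psi(b+\tfrac32)-\psi(b)\right)\leq\frac{36}{N}.
\]
By the chain rule, the divergence between the laws of $Q$ answers is at most $36Q/N$. Pinsker's inequality bounds their total variation distance by $\sqrt{18Q/N}$, which is at most $1/10$ for $Q\leq N/1800$.
\end{proof}

\end{document}
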